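# Sparse Recovery at Stationary Points of Gaussian Programs with Symmetric Cone Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the stationary points computed for sparse programs with symmetric cone generalized equations recover a sparse input. We treat an $l_1$-regularized least squares objective and a strongly monotone, homogeneous linear equation over any symmetric cone of dimension $m$. An $s$-sparse input in $\mathbb R^n$ enters through a Gaussian matrix, and the data $z$ consist of $p\le m$ noisy Gaussian measurements of the equilibrium. Suppose that $p\gtrsim s\log(mn)$ and that the $l_1$ weight satisfies $\gamma\gtrsim\|z\|\sqrt{\log(mn)/p}$. With high probability, every nonzero stationary point that is no worse than its negative is sparse, and its distance from the input is at most a constant times $\gamma\sqrt s$ plus a constant times the noise level. The constants depend only on the conditioning of the equation. Neither strict complementarity nor a second-order condition is assumed. A continuation in $\gamma$ reduces the error to the noise level. Examples show that the comparison with the negative is necessary, and that an isometric input matrix cannot replace the Gaussian one.

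**Keywords:** sparse program; symmetric cone; equilibrium constraints; stationary point; compressed sensing; smoothing method

**MSC:** 90C33; 90C26; 94A12

## 1. Introduction

Sparse programs with equilibrium constraints arise when a sparse input must be inferred from the response of a system at equilibrium. We study

$$
(P)\qquad \min_{x,y}\ \tfrac12\|Cy-z\|^2+\gamma\|x\|_1\quad\text{s.t.}\quad 0\in My-Bx+\mathcal N_{\mathcal K}(y). \tag{1}
$$

Here $x\in\mathbb R^n$ with $n\ge2$, $y\in\mathbb R^m$, $z\in\mathbb R^p$ and $\gamma>0$. The set $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra, which we identify with $\mathbb R^m$ through an orthonormal basis for the trace inner product. The matrix $M$ is positive definite but need not be symmetric. This is the model of Cheng and Tang [1] with a least squares loss, a linear mapping and a fixed cone.

Throughout, we write $M=I-W$ and assume $\|W\|\le1-\alpha$ for some $\alpha\in(0,1]$.

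**Remark 1.** This normalization only fixes the unit of $y$. If $\langle My,y\rangle\ge\sigma\|y\|^2$ with $\sigma>0$, then $\sigma M/\|M\|^2$ satisfies it with $\alpha=\sigma^2/(2\|M\|^2)$.

Let $\Pi$ be the projection onto $\mathcal K$. By the contraction principle, the equations

$$
S(u)=\Pi(\zeta(u)),\qquad \zeta(u)=u+WS(u) \tag{2}
$$

define positively homogeneous, $\alpha^{-1}$-Lipschitz mappings $S$ and $\zeta$. The constraint in (1) says that $y=S(Bx)$. Hence $(P)$ amounts to minimizing the nonconvex, nonsmooth function

$$
f_\gamma(x)=\tfrac12\|r(x)\|^2+\gamma\|x\|_1,\qquad r(x)=Y(x)-z,\qquad Y(x)=CS(Bx). \tag{3}
$$

The theory of programs with equilibrium constraints [2] is largely local. Yan and Fukushima [3] obtained C-stationary limits for smoothing over symmetric cones. Ding, Sun and Ye [4] derived optimality conditions in the semidefinite case, and Santos et al. [5] studied augmented Lagrangian methods for it. Cheng and Tang [1] added the $l_1$ term and applied a smoothing Newton method to the stationarity system. Polynomial complexity is now known for a smoothing Newton method on convex symmetric cone programs [6]. Inverse optimization with noisy data, however, is NP-hard in general [7].

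The $l_1$ term in [1] is motivated by the theorem of Candès and Tao [8]. That theorem concerns linear measurements and a convex program. It does not say whether a stationary point of $(P)$ is sparse, nearly optimal, or related to the input that generated the data.

Guarantees for stationary points exist in other nonconvex models. Loh and Wainwright [9] assume restricted strong convexity. Yang et al. [10] and Mei et al. [11] treat smooth losses summed over independent samples. Soltanolkotabi [12] analyzes projected gradient descent for a model that corresponds to $\mathcal K=\mathbb R^m_+$ and $M=C=I$. The closest work is that of Hand and Voroninski [13] on Gaussian measurements of expansive ReLU networks with independent random layers. They found an exceptional region near a negative multiple of the signal, and Huang et al. [14] escape it by comparing $x$ with $-x$. We borrow this sign test, together with the general strategy of comparing a gradient with its expectation.

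These analyses do not cover $(P)$. The coordinates of $S$ are coupled by an arbitrary deterministic matrix, its Jacobian is discontinuous, the cone may be curved, and $p$ may be much smaller than both $m$ and $n$.

We prove a recovery theorem for $(P)$ when $B$ and $C$ are independent Gaussian matrices and $s\log(mn)\lesssim p\le m$. For $\gamma\gtrsim\|z\|\sqrt{\log(mn)/p}$, every nonzero stationary point either is a sparse approximation of the input or is improved by changing its sign. The result holds with high probability, simultaneously for all $s$-sparse inputs and all noise vectors. It also covers $C=I$, and partially hidden states under an observability condition. The main tool is an exponential bound on the dimension of the nearly biactive subspace of a random equilibrium (Lemma 2), which takes the place of strict complementarity.

Section 2 gives the perturbation analysis of the generalized equation. Section 3 proves the recovery theorem. Section 4 treats global minimizers and a smoothing continuation method, and Section 5 gives the examples.

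## 2. Perturbation Analysis

We use the spectral and Peirce decompositions [15]. Write $L_a$ for Jordan multiplication by $a$, $|a|=2\Pi(a)-a$, and $\|\cdot\|_F$ for the Frobenius norm. If $a$ has eigenvalues $\lambda_i$, then $L_a$ acts on the Peirce space with indices $(i,j)$ as $(\lambda_i+\lambda_j)/2$. The Löwner operator of a $C^1$ function is $C^1$, and its derivative acts on that space as the divided difference at $\lambda_i,\lambda_j$ [16].

### 2.1. Stationary Points

Define

$$
\begin{aligned}
\mathcal D(\zeta)&=\{D=D^T:\ 0\preceq D\preceq I,\ L_{|\zeta|}D=L_{\Pi(\zeta)}\},\\
\mathcal V(u)&=\{D(I-WD)^{-1}:\ D\in\mathcal D(\zeta(u))\}.
\end{aligned} \tag{4}
$$

Differentiating $|\zeta|^2=\zeta^2$ shows that $\Pi'(\zeta)\in\mathcal D(\zeta)$ wherever the derivative exists. Since $\mathcal D$ has convex values and a closed graph, it contains the Clarke Jacobian $\partial\Pi$.

The mapping $\zeta(\cdot)$ is bi-Lipschitz, so $\zeta(u)$ is invertible for almost every $u$. At such points $S$ is smooth and $\mathcal V(u)=\{S'(u)\}$.

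Applying $DL_{|\zeta|}=L_{\Pi(\zeta)}$ to $\operatorname{sgn}\zeta$ gives $D\zeta=\Pi(\zeta)$. Consequently, for all $V\in\mathcal V(u)$ and $t>0$,

$$
\|V\|\le\alpha^{-1},\qquad Vu=S(u),\qquad \mathcal V(tu)=\mathcal V(u). \tag{5}
$$

If $V$ and $V_0$ come from $D$ and $D_0$, then

$$
V-V_0=(I-DW)^{-1}(D-D_0)(I-WD_0)^{-1}. \tag{6}
$$

**Definition 1.** A point $x$ is *stationary* if, for some $V\in\mathcal V(Bx)$,

$$
-B^TV^TC^Tr(x)\in\gamma\,\partial\|x\|_1. \tag{7}
$$

The origin is always stationary, because $0\in\mathcal D(0)$.

As in [1], we smooth (2) and (3) by replacing $\Pi$ with the Löwner operator $\Pi_\mu$ of $(t+\sqrt{t^2+\mu^2})/2$, and $|x_i|$ with $\sqrt{x_i^2+\epsilon^2}$. The resulting function $f_{\gamma,\epsilon,\mu}$ is smooth and is bounded below by $\gamma\|x\|_1$. It tends to $f_\gamma$ uniformly on bounded sets as $\epsilon,\mu\searrow0$.

**Proposition 1.** *Local minimizers and M-stationary points of $(P)$ are stationary. So is every accumulation point of critical points of $f_{\gamma,\epsilon,\mu}$ as $\epsilon,\mu\searrow0$.*

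**Proof.** Use the variables $(x,\zeta)$, with $y=\Pi(\zeta)$ and the constraint $\zeta-W\Pi(\zeta)=Bx$. At a local minimizer, Clarke's multiplier rule and chain rule [17] give $(\lambda_0,w)\ne0$, with $\lambda_0\ge0$, and $D\in\partial\Pi(\zeta)$ such that

$$
B^Tw\in\lambda_0\gamma\,\partial\|x\|_1,\qquad w+D(\lambda_0C^Tr(x)-W^Tw)=0 .
$$

Since $I-DW^T$ is invertible, we may take $\lambda_0=1$. Then $w=-V^TC^Tr(x)$, which gives (7).

M-stationarity is the same system with $\lambda_0=1$ and with the action of $D$ replaced by the limiting coderivative of $\Pi$. The value of that coderivative at a vector $q$ is contained in $\partial\Pi(\zeta)q$.

Finally, $D_\mu=\Pi_\mu'(\zeta)$ is symmetric and satisfies $0\preceq D_\mu\preceq I$ and $L_{2\Pi_\mu(\zeta)-\zeta}D_\mu=L_{\Pi_\mu(\zeta)}$. Its limits therefore belong to $\mathcal D$. Passing to a subsequential limit in $\nabla f_{\gamma,\epsilon,\mu}(x)=0$ gives (7). $\square$

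### 2.2. The Nearly Biactive Subspace

Split the algebra into simple ideals of ranks $r_j$ and dimensions $m_j$. Let $\Omega$ multiply the $j$th ideal by $\sqrt{r_j/m_j}$. For $\tau>0$, let $P_\tau(\zeta)$ be the spectral projector of $\Omega L_{|\zeta|}=L_{|\Omega\zeta|}$ for the interval $[0,\tau]$. Its range is the subspace on which strict complementarity nearly fails.

**Lemma 1.** *If $D\in\mathcal D(\zeta)$ and $D'\in\mathcal D(\zeta')$, then*

$$
\|(D-D')(I-P_\tau(\zeta))\|_F\le 2\|\zeta-\zeta'\|/\tau .
$$

**Proof.** In a simple ideal with Peirce multiplicity $\mathsf d$,

$$
\|L_a\|_F^2=\sum_i\lambda_i^2+\frac{\mathsf d}4\sum_{i<i'}(\lambda_i+\lambda_{i'})^2
\le\Big(1+\frac{\mathsf d(r_j-1)}2\Big)\|a\|^2=\frac{m_j}{r_j}\|a\|^2 .
$$

Thus $\|\Omega L_a\|_F\le\|a\|$ in the whole algebra. By (4),

$$
L_{|\zeta|}(D-D')=L_{\Pi(\zeta)-\Pi(\zeta')}-L_{|\zeta|-|\zeta'|}D' .
$$

Both $\Pi$ and $|\cdot|$ are nonexpansive, so $\|\Omega L_{|\zeta|}(D-D')\|_F\le2\|\zeta-\zeta'\|$. Invert $\Omega L_{|\zeta|}$ on the range of $I-P_\tau(\zeta)$ and transpose. $\square$

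The next estimate is a nonlinear relative of the eigenvalue counting bounds for Gaussian matrices in [18]. Its proof uses a change of variables in Gaussian space, a technique developed in [19].

**Lemma 2.** *Let $g\sim N(0,I_m)$, $d>0$ and $\tau=d/(500m)$. Then*

$$
\mathbb P\{\operatorname{rank}P_\tau(\zeta(g))\ge d\}\le2e^{-d/2}.
$$

**Proof.** We may assume $t:=d/m\le1$. Choose a nondecreasing $C^1$ function $\chi$ with bounded derivative such that $|\chi|\le1$ and $\chi(\lambda)=\lambda/4$ on $[-2,2]$. Using its Löwner operator, put

$$
\xi(\zeta)=t\,\Omega^{-1}\chi(\Omega\zeta/\tau).
$$

Then $\|\xi(\zeta)\|^2\le t^2\sum_j(m_j/r_j)r_j=t^2m$, and $Q=\xi'(\zeta)$ is positive semidefinite. On a Peirce space in the range of $P_\tau(\zeta)$, both eigenvalues of $\Omega\zeta$ lie in $[-2\tau,2\tau]$. There $Q$ acts as $t/(4\tau)=125$.

Consider the Lipschitz mapping $\Psi(u)=u+\xi(\zeta(u))$. In the variable $\zeta$ it is $\zeta-W\Pi(\zeta)+\xi(\zeta)$, which is strongly monotone. Hence $\Psi$ is injective.

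Almost everywhere, $\Psi'=I+QR$ with $R=(I-WD)^{-1}$. The identity

$$
2\langle(I-WD)q,q\rangle-\|(I-WD)q\|^2=\|q\|^2-\|WDq\|^2\ge0
$$

shows that $R+R^T\succeq I$. By the Ostrowski–Taussky inequality, a matrix with positive definite symmetric part has determinant at least that of its symmetric part. Therefore

$$
\det\Psi'=\det(I+Q^{1/2}RQ^{1/2})\ge\det(I+Q/2)\ge e^{4\operatorname{rank}P_\tau}.
$$

Let $\varphi$ be the standard Gaussian density. For $\|u\|\le2\sqrt m$ we have $\varphi(\Psi(u))\ge e^{-3d}\varphi(u)$. The area formula now gives

$$
1\ge\int\varphi(\Psi(u))\det\Psi'(u)\,du\ge e^{d}\,\mathbb P\{\operatorname{rank}P_\tau\ge d,\ \|g\|\le2\sqrt m\}.
$$

Adding $\mathbb P\{\|g\|>2\sqrt m\}\le e^{-m/2}$ proves the lemma. $\square$

## 3. Optimality Conditions for the Random Problem

We impose the following assumptions.

**Assumption 1.** The entries of $B$ are independent $N(0,1/m)$ variables. The cone $\mathcal K$ and the matrix $M$ are deterministic.

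**Assumption 2.** $C=GH$, where $H$ is a deterministic $m\times m$ matrix with $\|H\|\le1$. Either $G$ is a $p\times m$ matrix of independent $N(0,1/p)$ variables, independent of $B$, with $p\le m$; or $p=m$ and $G=I$.

**Assumption 3.** For $g\sim N(0,I_m)$ and some $\beta>0$,
$$\beta_0:=m^{-1}\mathbb E\langle Hg,HS(g)\rangle\ge\beta .$$

**Remark 2.** The matrix $H$ allows part of the state to be hidden. For $H=I$, Assumption 3 holds automatically with $\beta=\alpha/8$. Indeed, complementarity gives $\langle g,S(g)\rangle=\langle MS(g),S(g)\rangle\ge\alpha\|S(g)\|^2$. By (2), $\|\Pi(g)\|\le2\|S(g)\|$, and self-duality gives $\mathbb E\|\Pi(g)\|^2=m/2$.

Put $N=3mn$ and $\ell=\log N$. The letter $K$ denotes constants that depend only on $\alpha$ and $\beta$ and may change between occurrences. Constants $K_\delta$ may also depend on an accuracy $\delta\in(0,1)$. An event is *very likely* if its probability is at least $1-K_\delta e^{-p/K_\delta}$.

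### 3.1. Estimates at a Fixed Point

Let $F=HS$ and $J=HS'$. For independent $g,\xi\sim N(0,I_m)$, put $g_\theta=g\cos\theta+\xi\sin\theta$ and $\rho=\cos\theta$. The Hermite expansion of the Lipschitz mapping $F$ gives

$$
\kappa(\rho):=\frac1m\mathbb E\langle F(g),F(g_\theta)\rangle=\sum_{j\ge0}c_j\rho^j,\qquad
\kappa'(\rho)=\frac1m\mathbb E\langle J(g),J(g_\theta)\rangle_F ,
$$

where

$$
c_j\ge0,\qquad \kappa(1)\le\alpha^{-2},\qquad \kappa'(1)\le\alpha^{-2},\qquad c_1=\|\mathbb EJ(g)\|_F^2/m\ge\beta^2. \tag{8}
$$

The last inequality holds because Gaussian integration by parts gives $\beta_0m=\langle H,\mathbb EJ(g)\rangle_F$.

We use two standard consequences of Gaussian concentration [20].

- A standard Gaussian vector lies at distance less than $t$ from any given set of measure at least $1/2$, except with probability at most $e^{-t^2/2}$.
- If $\Phi_1,\Phi_2$ are $K_\delta$-Lipschitz functions of such a vector and $\mathbb E\|\Phi_i\|^2\le Km$, then very likely

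$$
|\langle\Phi_1,\Phi_2\rangle-\mathbb E\langle\Phi_1,\Phi_2\rangle|\le\delta m. \tag{9}
$$

The second follows by applying concentration to $\|\Phi_1\pm\Phi_2\|$. It cannot be applied to $J$, which is discontinuous.

**Lemma 3.** *Fix $\theta\in[0,\pi]$ and let $Z=m^{-1}\langle J(g),J(g_\theta)\rangle_F$. Very likely, $|\mathbb E[Z\mid g]-\kappa'(\rho)|\le\delta$.*

**Proof.** Let $\tau\in(0,1)$. By Lemma 2, both $P_\tau(\zeta(g))$ and $P_\tau(\zeta(g_\theta))$ have rank less than $500\tau m$, except with probability at most $4e^{-250\tau m}$.

Suppose these rank bounds hold, and move $(g,\xi)$ by at most $\tau^{3/2}\sqrt m$ to any point where $Z$ is defined. By Lemma 1, each of the two matrices $D$ changes in Frobenius norm by at most $\sqrt{500\tau m}+2\sqrt{\tau m}/\alpha$. By (6), $Z$ changes by at most $K\sqrt\tau$.

Let $\bar Z$ be a median of $Z$. Concentration around the sets $\{Z\le\bar Z\}$ and $\{Z\ge\bar Z\}$ shows that the event $\mathcal B=\{|Z-\bar Z|>K\sqrt\tau\}$ has probability at most $6e^{-\tau^3m/2}$. Since $|Z|\le\alpha^{-2}$,

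$$
|\mathbb E[Z\mid g]-\mathbb EZ|\le K\big(\sqrt\tau+\mathbb P(\mathcal B\mid g)+\mathbb P(\mathcal B)\big).
$$

Markov's inequality gives $\mathbb P(\mathcal B\mid g)+\mathbb P(\mathcal B)\le\tau$, except with probability at most $2\mathbb P(\mathcal B)/\tau$. It remains to choose $\tau$ small in terms of $\delta$. $\square$

For orthonormal $v,w\in\mathbb R^n$, $\theta\in(0,\pi]$ and $V\in\mathcal V(Bv)$, put

$$
v_\theta=v\cos\theta+w\sin\theta,\qquad T=CVBw,\qquad \Delta=\frac{Y(v_\theta)-Y(v)}\theta .
$$

With $\approx$ denoting equality up to an error of at most $\delta$, we need the estimates

$$
\|Y(v)\|,\ \|T\|,\ \|\Delta\|,\ \|CBv\|\le K, \tag{10}
$$

$$
\begin{gathered}
\|Y(v)\|^2\approx\kappa(1),\qquad
\langle Y(v),\Delta\rangle\approx\frac{\kappa(\rho)-\kappa(1)}\theta,\qquad
\langle T,Y(v)\rangle\approx0,\\
\langle T,\Delta\rangle\approx\frac{\sin\theta}\theta\,\kappa'(\rho),\qquad
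\langle CBv,Y(v_\theta)\rangle\approx\beta_0\rho .
\end{gathered} \tag{11}
$$

**Lemma 4.** *For fixed $v,w,\theta$, estimates (10) and (11) are very likely, with constants independent of $v,w,\theta$.*

**Proof.** Conditionally on $B$, the matrix $G$ very likely preserves the inner products of a fixed number of bounded vectors up to $\delta$. We may therefore replace $C$ by $H$. It also suffices to obtain errors $K\delta$.

Set $g=\sqrt mBv$ and $\xi=\sqrt mBw$. Almost surely, the vectors in (10) are $m^{-1/2}$ times

$$
F(g),\qquad J(g)\xi,\qquad \Phi:=\frac{F(g_\theta)-F(g)}\theta,\qquad Hg .
$$

The bounds $\|g\|,\|\xi\|\le2\sqrt m$ give (10). The first and last estimates in (11) follow from (9).

For fixed $g$, both $J(g)\xi$ and $\Phi$ are $\alpha^{-1}$-Lipschitz in $\xi$. Integration by parts in $\xi$ gives

$$
\mathbb E[\langle J(g)\xi,F(g)\rangle\mid g]=0,\qquad
\mathbb E[\langle J(g)\xi,\Phi\rangle\mid g]=m\,\frac{\sin\theta}\theta\,\mathbb E[Z\mid g].
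$$

The third and fourth estimates follow from Lemma 3 and from (9), applied conditionally on $g$ with $\|g\|\le2\sqrt m$.

If $\theta\ge\delta$, the second estimate also follows from (9). If $\theta<\delta$, its right side is at most $K\delta$ in absolute value. For its left side we use

$$
2\theta\langle F(g),\Phi\rangle=\|F(g_\theta)\|^2-\|F(g)\|^2-\theta^2\|\Phi\|^2 .
$$

Write $g_\theta$ and $g$ as $g'\cos(\theta/2)\pm g''\sin(\theta/2)$, with $g',g''$ independent standard Gaussian vectors. For fixed $g'$, the difference $\|F(g_\theta)\|-\|F(g)\|$ is odd and $(\theta/\alpha)$-Lipschitz in $g''$. Very likely its absolute value is at most $\delta\theta\sqrt m$. Hence $|\langle F(g),\Phi\rangle|\le K\delta m$. $\square$

### 3.2. Uniform Estimates

Let $\mathcal O_k$ be the set of orthonormal pairs $(v,w)$ whose joint support has at most $k$ elements.

**Proposition 2.** *There is $c_\delta\in(0,1)$, depending only on $\alpha,\beta,\delta$, with the following property. If $k_0:=\lfloor c_\delta p/\ell\rfloor\ge2$, then very likely both of these statements hold.*

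*(i) Estimates (10) and (11) hold for all $(v,w)\in\mathcal O_{k_0}$, $\theta\in(0,\pi]$ and $V\in\mathcal V(Bv)$.*

*(ii) For all $k\ge k_0$, all $x\ne0$ and $h$ with joint support of size at most $k$, and all $V\in\mathcal V(Bx)$,*
$$\|CVBh\|\le K\big(1+\sqrt{k\ell/p}\big)\|h\| .$$

**Proof.** Very likely, $\|B\|\le N$ and $\|G\|\le3\sqrt{m/p}\le N$. For each $k\ge k_0$, choose an $N^{-10}$-net of $\mathcal O_k$ with at most $n^k(4N^{10})^{2k}\le e^{23k\ell}$ points.

*Step 1: Jacobians near a net point.* Fix a net point $(v^0,w^0)$. Put $d=500k\ell$, $\tau=k\ell/m$ and $P=P_\tau(\zeta(\sqrt mBv^0))$. Let $D_0$, $R_0=(I-WD_0)^{-1}$ and $V_0=D_0R_0$ be the almost surely unique matrices at $Bv^0$. They and $P$ are independent of $Bw^0$.

By Lemma 2 and Gaussian concentration, except with probability at most $7e^{-d/2}$,

$$
\operatorname{rank}P<d,\qquad \|PR_0Bw^0\|\le\frac2\alpha\sqrt{\frac dm},\qquad \|Bv^0\|,\|Bw^0\|\le1+\sqrt{\frac dm},
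$$

and $\|Gq\|\le(1+\sqrt{d/p})\|q\|$ for $q=HV_0Bv^0$ and $q=HV_0Bw^0$. Summing over all net points and all $k\ge k_0$ shows that these events hold together very likely.

Let $\|u-Bv^0\|\le N^{-3}$ and $D\in\mathcal D(\zeta(u))$. Lemma 1, homogeneity and $\tau\ge1/m$ give

$$
\|(D-D_0)R_0Bw^0\|\le\frac2\alpha\sqrt{\frac dm}+\frac{2\sqrt m\,N^{-3}}{\alpha\tau}\cdot\frac N\alpha\le K\sqrt{\frac{k\ell}m}.
$$

By (6) and the bound on $\|G\|$,

$$
\|C(V-V_0)Bw^0\|\le K\sqrt{k\ell/p}\qquad\text{for every }V\in\mathcal V(u). \tag{12}
$$

*Step 2: proof of (ii).* Both $\|CV_0Bv^0\|$ and $\|CV_0Bw^0\|$ are at most

$$
\alpha^{-1}\big(1+\sqrt{d/m}\big)\min\big\{1+\sqrt{d/p},\,3\sqrt{m/p}\big\}\le K\big(1+\sqrt{k\ell/p}\big).
$$

This is seen by separating the cases $d\le m$ and $d>m$. The mapping $Y$ is $(N^2/\alpha)$-Lipschitz, and $CVBv=Y(v)$ by (5). Together with (12), this extends both bounds to all of $\mathcal O_k$. Now take $v=x/\|x\|$ and choose $w$ so that $(v,w)\in\mathcal O_k$ and $h\in\operatorname{span}(v,w)$.

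*Step 3: proof of (i).* Take $k=k_0$. Apply Lemma 4 with accuracy $\delta/2$ to every net point and every angle in $N^{-10}\mathbb Z\cap(0,\pi]$. There are at most $e^{Kc_\delta p}$ such triples, so a union bound succeeds when $c_\delta$ is small.

Given $(v,w,\theta)$ and $V$, choose a nearest net point $(v^0,w^0)$ and grid angle $\theta^0$. Denote the corresponding vectors by $T^0,\Delta^0$. By (12) and Lipschitz continuity, the vectors $T$, $Y(v)$, $Y(v_\theta)$ and $CBv$ differ from their counterparts by at most $K\sqrt{k_0\ell/p}$.

The same holds for $\Delta$. If $\theta\ge N^{-5}$, Lipschitz continuity gives $\|\Delta-\Delta^0\|\le KN^{-3}$. If $\theta<N^{-5}$, the segment from $Bv$ to $B(v+\theta w^0)$ lies in the interior of the ball on which (12) holds. Integrating along almost every parallel segment and passing to the limit gives

$$
\|Y(v+\theta w^0)-Y(v)-\theta T^0\|\le K\theta\sqrt{k_0\ell/p}.
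$$

Since $\|v_\theta-v-\theta w^0\|\le K\theta N^{-5}$, we obtain $\|\Delta-T^0\|\le K\sqrt{k_0\ell/p}$. The same argument applies to $\Delta^0$, because $\theta^0\le2N^{-5}$.

Thus the left sides in (11) differ from their values on the net by at most $K\sqrt{c_\delta}$.

It remains to compare the right sides. They are equicontinuous in $\theta$, with a modulus depending only on $\alpha$. For the second this follows from $|\kappa'|\le\alpha^{-2}$. For the fourth, Lemma 2 gives $\mathbb E\operatorname{rank}P_\tau\le K(\tau m+1)$, so Lemma 1 and (6) give

$$
|\kappa'(\cos\theta)-\kappa'(\cos\theta^0)|\le K\big(\sqrt{\tau+1/m}+|\theta-\theta^0|/\tau\big).
$$

Only the grid scale is needed here. Taking $\tau=1/m$ and $|\theta-\theta^0|\le N^{-10}$ bounds the difference by $K/\sqrt m\le K\sqrt{c_\delta}$. The other right sides are $K$-Lipschitz in $\theta$. Decreasing $c_\delta$ proves (i). $\square$

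### 3.3. Recovery from the First-Order Conditions

Let the data be

$$
z=CS(Bx^*)+\eta,\qquad \|x^*\|_0\le s,\qquad \nu=\|\eta\|,
$$

where $s\ge1$ and $\|\cdot\|_0$ counts nonzero entries.

**Theorem 1.** *Let Assumptions 1–3 hold. There are $K_0,K_1,K_2\ge1$, depending only on $\alpha$ and $\beta$, with the following property. Suppose $p\ge K_2s\ell$. With probability at least $1-K_2e^{-p/K_2}$, the following holds simultaneously for all $s$-sparse $x^*$, all $\eta$ and all $\gamma>0$.*

*Let $x\ne0$ be a stationary point with*

$$
K_0\|r(x)\|\sqrt{\ell/p}\le\gamma. \tag{13}
$$

*Then at least one of the following holds.*

*(a) The point recovers the input:*
$$\|x-x^*\|+\|r(x)\|\le K_1(\gamma\sqrt s+\nu),\qquad \|x\|_0\le K_1(s+\nu^2/\gamma^2).$$

*(b) The point fails the sign test:*
$$f_\gamma(-x)<f_\gamma(x),\qquad \langle x,x^*\rangle<0,\qquad \|r(x)\|\ge\|z\|/K_1 .$$

*If $\gamma\ge\gamma_0:=K_0\|z\|\sqrt{\ell/p}$, then every stationary point satisfies (13).*

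**Proof.** We work on the event of Proposition 2. Here and in Section 4, the constants are fixed in the following order. The constant $K_1$ does not depend on $\delta$. The accuracy $\delta$ is small in terms of $\alpha$ and $\beta$. Then $K_0$, and finally $K_2$, are large. In particular, $2s\le k_0$.

The first two estimates in (11) imply

$$
|\langle Y(v),Y(v')\rangle-\kappa(\langle v,v'\rangle)|\le5\delta \tag{14}
$$

for unit vectors $v,v'$ with joint support of size at most $k_0$. In particular, $\|Y(v)\|\ge\beta/2$.

Write $r=r(x)$ and $\psi=B^TV^TC^Tr$, with $V$ as in (7). By (5),

$$
\langle Y(x),Y(x)-z\rangle=\langle\psi,x\rangle=-\gamma\|x\|_1\le0 .
$$

Hence $\|Y(x)\|\le\|z\|$ and $\|r\|\le\|z\|$. This proves the last assertion.

*Step 1: the point is sparse.* We count its support through the optimality condition, as is done for the Lasso in [21]. With $t=\|x\|_0$,

$$
\gamma t=-\langle\psi,\operatorname{sgn}x\rangle\le\|CVB\operatorname{sgn}x\|\,\|r\|.
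$$

If $t>k_0/2$, Proposition 2(ii) with $k=2t$ gives $\gamma\le Kc_\delta^{-1/2}\|r\|\sqrt{\ell/p}$. This contradicts (13) for large $K_0$. So $t\le k_0/2$, and the same proposition with $k=k_0$ gives

$$
\gamma\sqrt{\|x\|_0}\le K\|r\|. \tag{15}
$$

*Step 2: reduction to a plane.* Put $a=\|x\|$, $b=\|x^*\|$ and $h=x-x^*$. Write $x=av$ and $x^*=bv_\theta$, with $(v,w)\in\mathcal O_{k_0}$ and $\theta\in[0,\pi]$. If $b=0$, take $\theta=0$. When $\theta=0$, terms containing $\theta\Delta$ are read as zero. Elementary geometry gives

$$
\|h\|\le|a-b|+b\theta\le(1+\pi)\|h\|.
$$

By homogeneity and (10),

$$
r=(a-b)Y(v)-b\theta\Delta-\eta,\qquad \|r\|\le K\|h\|+\nu. \tag{16}
$$

Define

$$
\Gamma=(a\kappa(1)-b\kappa(\rho))\,v-b\kappa'(\rho)\sin\theta\,w=\lambda x-\kappa'(\rho)x^*,
$$

where $\lambda a=a\kappa(1)-b(\kappa(\rho)-\rho\kappa'(\rho))$. We have $\langle\psi,v\rangle=\langle Y(v),r\rangle$ and $\langle\psi,w\rangle=\langle T,r\rangle$. Thus (10), (11) and (16) give

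$$
|\langle\psi-\Gamma,q\rangle|\le K(\delta\|h\|+\nu)\|q\|\qquad\text{for }q\in\operatorname{span}(v,w).
$$

Now let $q=t_1x+t_2x^*$ with $t_1\ge0$. By (7), $\psi_iq_i\le0$ outside the support of $x^*$, and $|\psi_i|\le\gamma$ for all $i$. Therefore $\langle\psi,q\rangle\le\gamma\sqrt s\|q\|$, and

$$
\langle\Gamma,q\rangle\le E\|q\|,\qquad E:=\gamma\sqrt s+K(\delta\|h\|+\nu). \tag{17}
$$

*Step 3: the case $\rho\ge-\rho_0$, where $\rho_0=\alpha^2\beta^2/6\le1/6$.* By (8), $\kappa'(\rho)\ge5\beta^2/6$.

Suppose first that $\lambda\ge0$. Taking $q=\Gamma$ in (17) gives $\|\Gamma\|\le E$. The $w$-component of $\Gamma$ gives $b\theta\le KE$, since $\theta\le2\pi/3$. The $v$-component then gives

$$
\kappa(1)|a-b|\le E+b|\kappa(1)-\kappa(\rho)|\le KE .
$$

Hence $\|h\|\le KE$.

Suppose next that $\lambda<0$. Then $b>0$, $a\le Kb$ and $-\lambda a\le2b/\alpha^2$. Taking $q=-x^*$ gives

$$
E\ge b\kappa'(\rho)-\lambda a\rho\ge b\big(5\beta^2/6-2\rho_0/\alpha^2\big)=b\beta^2/2 .
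$$

Again $\|h\|\le a+b\le KE$.

For small $\delta$, the term $K\delta\|h\|$ can be absorbed. This gives $\|h\|\le K(\gamma\sqrt s+\nu)$, and (a) follows from (15) and (16).

*Step 4: the case $\rho<-\rho_0$.* Since $\|Y(x)\|\le\|z\|$, we have $a\le K(b+\nu)$. By (8),

$$
\kappa(-\rho)-\kappa(\rho)\ge2\beta^2\rho_0,\qquad \kappa(\rho)\le\kappa(1)-c_1 .
$$

Using (14), we obtain

$$
\begin{aligned}
f_\gamma(x)-f_\gamma(-x)&=\tfrac12a^2\big(\|Y(v)\|^2-\|Y(-v)\|^2\big)+a\langle Y(-v)-Y(v),z\rangle\\
&\ge a\big(2\beta^2\rho_0b-K\delta(a+b)-K\nu\big),\\
\|Y(x)-Y(x^*)\|^2&\ge(\beta^2-10\delta)(a^2+b^2).
\end{aligned}
$$

Let $K'$ be large in terms of $\alpha$ and $\beta$. If $b>K'\nu$, these inequalities and $\|z\|\le Kb+\nu$ give (b). Otherwise $\|h\|\le a+b\le K\nu$, and (a) follows from (15) and (16). $\square$

Theorem 1 provides a test that uses only the data. A stationary point, however it was computed, satisfies (a) as soon as it is nonzero, obeys (13), and has $f_\gamma(x)\le f_\gamma(-x)$. The comparison costs one further solution of the generalized equation.

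## 4. Smoothing Continuation Method

The weight $\gamma_0$ leaves an error of order $\|z\|\sqrt{s\ell/p}$. To reduce it, we first locate the global minimizers for smaller weights.

**Theorem 2.** *On the event of Theorem 1, let $\gamma>0$ satisfy $\gamma\sqrt s\ge\nu$. Every global minimizer $x$ of $f_\gamma$ satisfies*

$$
\|x-x^*\|\le K\gamma\sqrt s,\qquad \|x\|_0\le Ks. \tag{18}
$$

*Moreover, every point satisfying (a) has objective value at most $\min f_\gamma+K\gamma^2s$.*

**Proof.** Suppose first that the minimizer is $x=0$. Comparison with $x^*$ gives $\|z\|^2\le\nu^2+2\gamma\sqrt s\|x^*\|$. Since $\|z\|\ge\beta\|x^*\|/2-\nu$, (18) follows.

A nonzero global minimizer is stationary and cannot satisfy (b). It therefore satisfies (18), with a fixed constant, whenever (13) holds. This proves (18) for $\gamma\ge\gamma_0$.

For any weight at which (18) holds, the inequality $\|x\|_1\ge\|x^*\|_1-\sqrt s\|x-x^*\|$ gives

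$$
\min f_\gamma\ge\gamma\|x^*\|_1-K\gamma^2s. \tag{19}
$$

Suppose that (18) is known for $2\gamma$. We use the identity

$$
\|r(x)\|^2=4f_\gamma(x)-2f_{2\gamma}(x). \tag{20}
$$

A minimizer of $f_\gamma$ has $f_\gamma(x)\le\gamma\|x^*\|_1+\nu^2/2$. By (20), and by (19) at $2\gamma$, it has $\|r(x)\|\le K\gamma\sqrt s$. This implies (13) when $K_2$ is large. Hence (18) holds for $\gamma$ with the same constant, and induction covers every admissible weight.

Finally, suppose that $x'$ satisfies (a) for the weight $\gamma$ or $2\gamma$. Then $\|r(x')\|\le K\gamma\sqrt s$ and $\|x'-x^*\|_1\le K\gamma s$. Thus

$$
f_\gamma(x')\le\gamma\|x^*\|_1+K\gamma^2s. \tag{21}
$$

Together with (19), this proves the last assertion. $\square$

The following scheme combines the thresholded initial estimate of [22] with continuation in the weight, as used for linear models in [23].

**Algorithm 1:** Continuation for $(P)$.

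- **Step 0.** Keep $s$ entries of $B^TC^Tz$ of largest magnitude and set the others to zero. Let $x^{-1}$ minimize $f_{\gamma_0}$ over the nonnegative multiples of this vector. Set $j=0$.
- **Step 1.** Put $\gamma_j=2^{-j}\gamma_0$. Find any stationary point $x^j$ of $f_{\gamma_j}$ with $f_{\gamma_j}(x^j)\le f_{\gamma_j}(x^{j-1})$.
- **Step 2.** Increase $j$ by one and return to Step 1.

Step 1 is a local task. Starting from $x^{j-1}$, one may descend to a critical point of $f_{\gamma_j,\epsilon,\mu}$ and let $\epsilon,\mu\searrow0$. These points are bounded. By Proposition 1 and uniform convergence, each of their accumulation points is an admissible $x^j$.

**Theorem 3.** *On the event of Theorem 1, let $z\ne0$. For every $j\ge0$ with $\gamma_j\sqrt s\ge\nu$, and for every choice of stationary points in Algorithm 1,*

$$
\|x^j-x^*\|\le2K_1\,2^{-j}\gamma_0\sqrt s,\qquad \|x^j\|_0\le2K_1s .
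$$

*In particular, $x^j\to x^*$ when $\eta=0$.*

**Proof.** For large $K_2$ we have $\nu\le\gamma_0\sqrt s\le\delta\|z\|$. Consequently $\|x^*\|\le K\|z\|$.

Let $q=B^TC^Tz$, and let $\tilde q$ be the thresholded vector. Let $\mathcal I$ consist of the retained indices and the support of $x^*$, so that $|\mathcal I|\le k_0$. Test $q$ against unit vectors supported on $\mathcal I$. By (10) and the last estimate in (11), which extends to $\theta=0$ by continuity,

$$
\|q_{\mathcal I}-\beta_0x^*\|\le\delta\|x^*\|+K\nu\le K\delta\|z\| .
$$

Since $\tilde q$ is a best $s$-term approximation of $q_{\mathcal I}$, we get $\|\tilde q/\beta_0-x^*\|\le K\delta\|z\|$. Estimate (16) uses only sparsity, so it applies to $\tilde q/\beta_0$. Therefore

$$
f_{\gamma_0}(x^0)\le f_{\gamma_0}(x^{-1})\le f_{\gamma_0}(\tilde q/\beta_0)\le K\delta\|z\|^2 .
$$

For small $\delta$, this gives $\|r(x^0)\|<\|z\|/K_1$. Both $x^0=0$ and alternative (b) are excluded, so $x^0$ satisfies (a).

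Suppose that $x^{j-1}$ satisfies (a) for the weight $2\gamma_j$. The descent condition and (19)–(21) give

$$
\|r(x^j)\|\le K\gamma_j\sqrt s\le K\delta\|z\|.
$$

This implies (13), and again excludes the origin and (b). Hence $x^j$ satisfies (a), which completes the induction. $\square$

## 5. An Example

One equation shows why both the randomness of $B$ and the sign test are present. Let $m$ be even, $\mathcal K=\mathbb R^m_+$, $C=I$ and $\eta=0$. Let $W$ be block diagonal with blocks

$$
\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Then $\alpha=1/2$, and Assumptions 2 and 3 hold. The solution mapping $S_0$ of a single block satisfies

$$
S_0(4,-1)=(14/3,\,4/3),\qquad S_0(-4,1)=(0,1). \tag{22}
$$

### 5.1. An Isometric Input Matrix

Let $m=2n$. Let the $j$th column of $B$ equal $(4,-1)/\sqrt{17}$ in block $j$ and zero elsewhere. Then $B^TB=I$, so all restricted isometry constants of $B$ vanish. Let $x^*$ be the indicator of $s\ge2$ indices.

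The objective separates. Outside the support of $x^*$, each summand is minimized only at zero. On the support, each summand is

$$
\begin{cases}
\frac{106}{153}(t-1)^2+\gamma t,&t\ge0,\\[2pt]
\frac{98}{153}+\frac1{34}\big(t+\frac43\big)^2-\gamma t,&t\le0 .
\end{cases}
$$

For $\gamma<4/51$, this function has one positive and one negative strict local minimizer. Thus $f_\gamma$ has $2^s$ strict local minimizers.

Take one with exactly one negative entry. Its distance from $x^*$ exceeds $1$. As $\gamma\to0$, its objective value tends to $98/153$, while that of its negative has a larger limit. Fix $s$, let $n\to\infty$, and take $\gamma=\gamma_0\to0$. Eventually this point satisfies neither (a) nor (b). The hypothesis of [8] therefore cannot replace Assumption 1.

### 5.2. A Gaussian Input Matrix

Now let Assumption 1 hold, and let $x^*=e_1$ be the first coordinate vector. The continuous function $\langle S_0(u),S_0(-u)\rangle$ is nonnegative, and it is positive somewhere by (22). Hence $\kappa(-1)>0$, independently of $m$.

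Fix $\gamma\in(0,\kappa(-1))$, and let $m\to\infty$ with $\log n=o(m)$. By the law of large numbers over the blocks,

$$
t=\frac{\langle Y(e_1),Y(-e_1)\rangle-\gamma}{\|Y(-e_1)\|^2}
$$

converges in probability to a positive number. The point $x=-te_1$ minimizes $f_\gamma$ on the negative first axis, and $S$ is almost surely linear near $Bx$.

Conditionally on $Be_1$, the other partial derivatives of the loss at $x$ are centered Gaussian variables. Their variances are $O(1/m)$ in probability. With probability tending to one, they are all smaller than $\gamma$ in absolute value, and then $x$ is a strict local minimizer. Since $\|x-x^*\|>1$, it violates (a) for small $\gamma$. Alternative (b) cannot be removed, even for local minimizers.

## 6. Conclusions

For strongly monotone homogeneous linear equations over any symmetric cone, with the Gaussian data of Section 3, stationarity and a sign test certify sparse recovery from $O(s\log(mn))$ measurements. The conclusion applies to nonzero limits of the smoothing in [1], without strict complementarity. Continuation in the weight reduces the error to the noise level.

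We have not bounded the work needed to find each stationary point, and points satisfying (a) need not be exact global minimizers. For $\gamma<\gamma_0$, stationary points that violate (13) are not classified. Nonhomogeneous and nonlinear equations, moving constraint sets and non-Gaussian input matrices remain open.
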